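# A short proof of the model-robust bias formula for maximum likelihood estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dæhlen, Hjort and Hobæk Haff (2024) gave a formula for the $1/n$ term in the bias of a maximum likelihood estimator, together with a consistent estimator of this term. Their theorem concerns i.i.d. data and a smooth, possibly misspecified model with positive definite information matrix. It assumes moment conditions on the log-likelihood derivatives and a fourth-moment condition on the estimator. We give a short, elementary proof of the whole theorem under the same assumptions. The bias formula follows from one inequality, valid however far the estimator is from its target, and one application of Hölder's inequality. No asymptotic normality or uniform integrability argument is involved, and the error term improves from $o(1/n)$ to $O(n^{-5/4})$. The inequality also covers smooth M- and Z-estimators, and shows that second moments suffice for an error of $o(1/n)$ when $n$ times the squared estimation error is uniformly integrable.

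**KEYWORDS**

asymptotic bias, elementary proof, M-estimation, maximum likelihood, misspecified models

## 1 | INTRODUCTION

Expansions for the bias of an estimator are among the older tools of large-sample theory. Nagar (1959) approximated the moments of an estimator by those of a polynomial in the data. Cox and Snell (1968) found the leading bias term of the maximum likelihood estimator when the model is true. Rilstone et al. (1996) and Newey and Smith (2004) developed expansions for general estimating equations, and Kosmidis and Lunardon (2024) use empirical versions of the resulting formula for bias reduction.

Deriving the formula is easier than proving that it describes the expectation of the estimator, since a remainder which is small in probability may have a large mean. Part of the literature therefore defines higher-order bias as the mean of a truncated expansion, see for example Hahn et al. (2024). Remainders have also been controlled in mean. Zhang et al. (2013) do so for convex losses on a compact parameter set, assuming eighth moments. Yano (2026) treats a broad class of estimators on a compact parameter space, assuming moment bounds of every order and a localization condition.

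The main theorem of Dæhlen et al. (2024), their Theorem 3, is a statement about the actual expectation. It allows misspecification, needs neither convexity nor compactness, and asks for only two moments of the second and third log-likelihood derivatives. Those authors use it to estimate mean squared errors accurately enough for focused model selection. Their proof, the only one we know of under these conditions, starts from the limit theory of maximum likelihood estimators and passes to expectations through a series of uniform integrability arguments.

The purpose of this article is to show that both stages can be omitted. We compare the estimator with its classical quadratic approximation. Near the target the difference is of third order, by Taylor's formula. Elsewhere it is at most of second order, by the triangle inequality. A single intermediate power bounds it in both regions, and the assumed moments are just enough to integrate that power.

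The ingredients have precedents. The quadratic approximation is the one found in Rilstone et al. (1996) and Newey and Smith (2004). Bounding a Taylor remainder by the smaller of two powers is familiar from proofs of the central limit theorem (Billingsley, 1995, Sections 26–27), and moment bounds are a standard way of expanding the expectation of an explicit function of a statistic (Hurt, 1976). The derivative bounds in our first step follow Dæhlen et al. (2024), who also apply Hölder's inequality to a Taylor remainder. Our contribution is inequality (6) below, for an implicitly defined estimator, and the proof built on it.

Section 2.1 contains the theorem and its complete proof, and Section 2.2 gives two extensions. In Section 3 we compare the argument with earlier ones.

## 2 | THE BIAS FORMULA

Throughout, $Y,Y_1,\ldots,Y_n\in\mathbb R^d$ are i.i.d. with distribution $F$, and $\mathbb P_n g=n^{-1}\sum_{i=1}^n g(Y_i)$. We write $|\cdot|$ for the Euclidean norm of a vector or of the entries of a matrix, and $\nabla$ and $H$ for the gradient and Hessian in $\theta$. The letter $C$ denotes a finite constant which may change from line to line, but does not depend on $n$, the data or $\theta$.

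We will use two identities, both obtained by multiplying out the sums. Let $a(Y)$ and $b(Y)$ be centered random vectors with finite second moments, and $x(Y)$ a centered scalar with finite fourth moment. Then

$$
\mathrm E[(\mathbb P_na)(\mathbb P_nb)^T]=\frac{\mathrm{Cov}(a,b)}{n},
\qquad
\mathrm E(\mathbb P_nx)^4=\frac{\mathrm Ex^4+3(n-1)(\mathrm Ex^2)^2}{n^3}.
\tag{1}
$$

### 2.1 | Maximum likelihood estimators

Consider densities or mass functions $f_\theta$, with $\theta$ in an open set $\Theta\subseteq\mathbb R^p$. The family need not contain $F$. Let $\hat\theta$ maximize $\mathbb P_n\log f_\theta$, and let the least false parameter $\theta_{\mathrm{lf}}$ minimize the Kullback–Leibler divergence from $F$ to $f_\theta$. The score is $u(y,\theta)=\nabla\log f_\theta(y)$, with components $u_j$. When the argument $\theta$ is omitted, it equals $\theta_{\mathrm{lf}}$. Put

$$
J=-\mathrm E\frac{\partial u}{\partial\theta^T},\qquad
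K=\mathrm{Var}\,u,\qquad
V_j=\mathrm{Cov}(u,\nabla u_j),\qquad
W_j=\mathrm E\,Hu_j,
$$

and

$$
c=J^{-1}\Big(\mathrm{Tr}(J^{-1}V_j)+\tfrac12\mathrm{Tr}(W_jJ^{-1}KJ^{-T})\Big)_{j=1}^p.
\tag{2}
$$

Here $J^{-T}$ is the transpose of $J^{-1}$. The two coincide in this subsection, as $J$ is symmetric.

Let $\hat c$ be given by (2), with the means and covariances replaced by their sample versions at $\theta=\hat\theta$. Where this is undefined, set $\hat c=0$. The following is Theorem 3 of Dæhlen et al. (2024), with a rate in place of their $o(1)$.

**Theorem 1.** *Suppose that the following conditions hold.*

- *(A1) For $F$-almost all $y$, the partial derivatives of $\log f_\theta(y)$ of order at most four exist and are continuous at $\theta_{\mathrm{lf}}$. At this point, those of order one have finite fourth moments, and those of orders two and three have finite second moments.*
- *(A2) $J$ is positive definite.*
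- *(A3) The fourth powers of the components of $\sqrt n(\hat\theta-\theta_{\mathrm{lf}}-J^{-1}\mathbb P_nu)$ are uniformly integrable.*
- *(A4) On a fixed neighborhood of $\theta_{\mathrm{lf}}$, and for $F$-almost all $y$, the fourth-order partial derivatives of $\log f_\theta(y)$ are bounded in absolute value by $m(y)$, where $\mathrm Em(Y)^4<\infty$.*

*Then*

$$
n\,\mathrm E(\hat\theta-\theta_{\mathrm{lf}})=c+O(n^{-1/4}),
$$

*and $\hat c\to c$ in probability.*

*Proof.* **Step 1: Bounds on the derivatives.** Discard the exceptional null set of $y$. Let $\mathcal N\subseteq\Theta$ be an open cube with center $\theta_{\mathrm{lf}}$ and half-width $\delta\le1$ on which (A4) holds. Let $M(y)$ be $1+m(y)$ plus the absolute values of all partial derivatives of $\log f_\theta(y)$ of orders one to three at $\theta_{\mathrm{lf}}$. Then $\mathrm EM^2<\infty$, and each partial derivative $g$ of order one to three satisfies

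$$
|g(y,\theta)-g(y,\theta')|\le CM(y)|\theta-\theta'|,
\qquad |g(y,\theta)|\le CM(y),
\qquad \theta,\theta'\in\mathcal N.
\tag{3}
$$

Indeed, a bound $CM$ on the derivatives of order $k+1$ gives the first inequality for order $k$, by the mean value theorem in one coordinate at a time. The first inequality gives the second, so we can descend from (A4).

By (3), the function $\theta\mapsto\mathrm E\log\{f_\theta(Y)/f_{\theta_{\mathrm{lf}}}(Y)\}$ may be differentiated under the expectation. It is maximal at $\theta_{\mathrm{lf}}$, so $\mathrm Eu=0$.

**Step 2: The main inequality.** Write $D=\hat\theta-\theta_{\mathrm{lf}}$, and introduce the centered averages

$$
L=J^{-1}\mathbb P_nu,\qquad
A=\mathbb P_n\frac{\partial u}{\partial\theta^T}+J,\qquad
B_j=\mathbb P_nHu_j-W_j.
$$

Define

$$
Q(h)=J^{-1}\Big\{Ah+\tfrac12(h^TW_jh)_{j=1}^p\Big\},
$$

$$
r=|D|+|L|,\qquad
s=r+|A|+\sum_{j=1}^p|B_j|+|\mathbb P_nM-\mathrm EM|.
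$$

Since $h^TW_jh-k^TW_jk=(h+k)^TW_j(h-k)$, we have

$$
|Q(h)-Q(k)|\le Cs|h-k|\qquad\text{whenever }|h|,|k|\le r.
\tag{4}
$$

Taking $k=0$ gives

$$
|Q(D)|+|Q(L)|\le Crs.
\tag{5}
$$

We claim that, for every $n$ and every sample,

$$
\boxed{\;|D-L-Q(L)|\le Cr\min(s,s^2).\;}
\tag{6}
$$

If $s\ge\delta$, the left side is at most $r+Crs$ by (5). This proves (6), because both $1$ and $s$ are then at most $\delta^{-2}\min(s,s^2)$.

If $s<\delta$, then $\hat\theta\in\mathcal N$ and $\mathbb P_nM\le\mathrm EM+1$. The average score vanishes at the maximizer $\hat\theta$, so Taylor's formula and (3) give

$$
0=JL+(A-J)D+\tfrac12\big(D^T(W_j+B_j)D\big)_{j=1}^p+\epsilon,
\qquad |\epsilon|\le C(\mathbb P_nM)|D|^3.
$$

Both $\epsilon$ and the terms $D^TB_jD$ are bounded by $Crs^2$. Multiplying by $J^{-1}$, we obtain

$$
|D-L-Q(D)|\le Crs^2.
\tag{7}
$$

By (5) and (7), $|D-L|\le Crs$. Hence $|Q(D)-Q(L)|\le Crs^2$ by (4), and adding this to (7) proves (6).

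**Step 3: Taking expectations.** By (1), $\mathrm E|L|^4=O(n^{-2})$. Uniformly integrable variables have bounded means, so (A3) gives $\mathrm E|D-L|^4=O(n^{-2})$. Thus $\mathrm Er^4=O(n^{-2})$. The other terms of $s$ are norms of centered averages with finite variances, so $\mathrm Es^2=O(n^{-1})$. Since $\min(s,s^2)\le s^{3/2}$, (6) and Hölder's inequality yield

$$
\mathrm E|D-L-Q(L)|\le C(\mathrm Er^4)^{1/4}(\mathrm Es^2)^{3/4}=O(n^{-5/4}).
\tag{8}
$$

The mean of $L+Q(L)$ can be computed exactly. We have $\mathrm EL=0$, and the $j$th row of $A$ is the centered average of $(\nabla u_j)^T$. By (1),

$$
\mathrm E(AL)_j=\frac1n\mathrm{Tr}(J^{-1}V_j),
\qquad
\mathrm E(L^TW_jL)=\frac1n\mathrm{Tr}(W_jJ^{-1}KJ^{-T}).
$$

Hence $\mathrm E\{L+Q(L)\}=c/n$, and the bias formula follows from (8).

**Step 4: Consistency of $\hat c$.** By Step 3, $D\to0$ in probability, so $\hat\theta\in\mathcal N$ with probability tending to one. Let $G$ be a partial derivative of $\log f_\theta$ of order one to three, or a product of two such derivatives. When $\hat\theta\in\mathcal N$, (3) gives

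$$
|\mathbb P_nG(\cdot,\hat\theta)-\mathbb P_nG(\cdot,\theta_{\mathrm{lf}})|
\le C(\mathbb P_nM^2)|D|.
$$

The law of large numbers, applied to $M^2$ and $G(\cdot,\theta_{\mathrm{lf}})$, now shows that $\mathbb P_nG(\cdot,\hat\theta)\to\mathrm EG(Y,\theta_{\mathrm{lf}})$ in probability. The sample versions of $J$, $K$, $V_j$ and $W_j$ are therefore consistent. So is $\hat c$, since (2) is continuous in these matrices wherever $J$ is invertible. ∎

*Remark* 1. The proof uses (A3) only to obtain $\mathrm E|\hat\theta-\theta_{\mathrm{lf}}|^4=O(n^{-2})$, and it needs only the second moment of $m$.

### 2.2 | M- and Z-estimators

The likelihood served only to show that the score has mean zero at $\theta_{\mathrm{lf}}$ and sample mean zero at $\hat\theta$. Moreover, no fourth moments were needed for (6). These observations give the next result, which plays no part in the proof of Theorem 1.

**Theorem 2.** *Let $\xi(y,\theta)\in\mathbb R^p$ satisfy $\mathrm E\xi(Y,\theta_0)=0$, and let $\hat\theta$ solve $\mathbb P_n\xi(\cdot,\hat\theta)=0$. Assume the following.*

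- *On a fixed neighborhood of $\theta_0$, and for $F$-almost all $y$, the partial derivatives of $\xi$ in $\theta$ exist up to order three. Those of order three are bounded in absolute value by $m(y)$, where $\mathrm Em(Y)^2<\infty$.*
- *At $\theta_0$, the function $\xi$ and its partial derivatives of orders one and two have finite second moments.*
- *The matrix $J=-\mathrm E\,\partial\xi(Y,\theta_0)/\partial\theta^T$ is invertible.*

*Define $c$ and $\hat c$ as before, with $(\xi,\theta_0)$ in place of $(u,\theta_{\mathrm{lf}})$.*

*(i) If $\mathrm E|\xi(Y,\theta_0)|^4<\infty$ and $\mathrm E|\hat\theta-\theta_0|^4=O(n^{-2})$, then $n\,\mathrm E(\hat\theta-\theta_0)=c+O(n^{-1/4})$.*

*(ii) If $n|\hat\theta-\theta_0|^2$ is uniformly integrable, then $n\,\mathrm E(\hat\theta-\theta_0)\to c$.*

*In either case, $\hat c\to c$ in probability.*

*Proof.* The argument for (3) applies to the components of $\xi$ and their partial derivatives of orders one and two. Step 2 and the identity $\mathrm E\{L+Q(L)\}=c/n$ are then unchanged, as neither uses symmetry of $J$. In both cases $\mathrm E|D|^2=O(n^{-1})$, so Step 4 applies. Under (i), the bound (8) also holds as before.

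For (ii) we use Theorem 3.6 of Billingsley (1999): if nonnegative integrable variables converge in distribution to an integrable limit, and their means converge to its mean, then they are uniformly integrable. By the central limit theorem and (1), this applies to $n(\mathbb P_nx)^2$ for every centered $x(Y)$ with finite variance. Together with the assumption on $n|D|^2$, it shows that $ns^2$ is uniformly integrable. In particular, $s\to0$ in probability. For any $\eta>0$, (6) and $r\le s$ give

$$
n\,\mathrm E|D-L-Q(L)|
\le C\eta\,\mathrm E(ns^2)+C\,\mathrm E\{ns^2I(s>\eta)\}
\le C\eta+o(1).
$$

Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

An M-estimator maximizing $\mathbb P_n\zeta(\cdot,\theta)$ is covered by taking $\xi=\nabla\zeta$, with $\mathrm E\xi(Y,\theta_0)=0$ obtained as in Step 1. For symmetric $J$, (2) is the formula in Theorems 4 and 5 of Dæhlen et al. (2024).

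## 3 | COMPARISON WITH EARLIER PROOFS

### 3.1 | The new and the original argument

The original proof consists of the calculation in Section 2.3 of Dæhlen et al. (2024), together with Lemmas 2–4 and Theorems 11–12 of their Appendix B. Table 1 shows what replaces each part.

**TABLE 1** Tools used in the two proofs of Theorem 1.

| Task | Dæhlen et al. (2024) | Section 2.1 |
|---|---|---|
| First-order behavior of $\hat\theta$ | Consistency, asymptotic linearity and normality, from White (1982) and van der Vaart (1998) | No such theorem is used |
| Identifying $c$ | Limits of a covariance and a quadratic form involving $\hat\theta$ | The exact identity (1) |
| Passing to expectations | Seven rules for uniform integrability, applied to three families of variables and their products, and Hölder's inequality | Inequality (6) and Hölder's inequality |
| Consistency of $\hat c$ | A uniform law of large numbers | The bound (3) and the ordinary law |

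There is one further difference. The proof of their Theorem 11 restricts attention to $\hat\theta\in\mathcal N$, on the ground that this event has probability tending to one. For a statement about expectations, the contribution from the complement must also be bounded. Here it is covered by the case $s\ge\delta$ of (6), and Step 3 needs no estimate of the probability of an exceptional event.

The results of Zhang et al. (2013) and Yano (2026) have other aims, and their compactness and moment assumptions do not follow from (A1)–(A4). Under the latter conditions, $s$ need not have a third moment. This is why we keep the factor $r$ separate in (6) and lower the power of $s$ to $3/2$.

### 3.2 | Would an expansion in probability be enough?

It is tempting to stop at the classical expansion $D=L+Q(L)+O_{pr}(n^{-3/2})$ and take means term by term. A small example shows that this does not prove the theorem, and that (A3) cannot simply be dropped.

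Fit the model $f_\theta(y)=\theta e^{-\theta y}$ to data distributed as $Y=\exp(-U^{-1/2})$, with $U$ uniform on $(0,1)$. The data are positive and bounded, so (A1), (A2) and (A4) hold. The estimator is $\hat\theta=1/\bar Y$, and the expansion in probability is valid. For $0<t<1/e$, however,

$$
\mathrm E\hat\theta\ge t^{-1}\Pr(Y_1\le t,\ldots,Y_n\le t)=t^{-1}\{\log(1/t)\}^{-2n}.
$$

Letting $t\to0$ shows that $\mathrm E\hat\theta=\infty$ for every $n$.

## 4 | CONCLUDING REMARKS

Once (6) is available, the bias formula rests on the second and fourth moments of an average and on a moment bound for the estimator. As in the original theorem, this last bound is an assumption, to be checked in each model. Theorem 2(ii) reduces what must be checked to uniform integrability of $n|\hat\theta-\theta_{\mathrm{lf}}|^2$.

The exponent $5/4$ in (8) is what Hölder's inequality gives from four moments of $r$ and two moments of $s$. We do not claim that it is optimal. If the second- and third-order derivatives in (A1) also have finite fourth moments, then $\mathrm Es^4=O(n^{-2})$ by (1). Bounding the right side of (6) by $Cs^3$ then gives $\mathrm E(\hat\theta-\theta_{\mathrm{lf}})=c/n+O(n^{-3/2})$.

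## REFERENCES

Billingsley, P. (1995). *Probability and measure* (3rd ed.). Wiley.

Billingsley, P. (1999). *Convergence of probability measures* (2nd ed.). Wiley.

Cox, D. R., & Snell, E. J. (1968). A general definition of residuals. *Journal of the Royal Statistical Society, Series B*, *30*, 248–275.

Dæhlen, I., Hjort, N. L., & Hobæk Haff, I. (2024). Accurate bias estimation with applications to focused model selection. *Scandinavian Journal of Statistics*, *51*, 724–759.

Hahn, J., Hughes, D. W., Kuersteiner, G., & Newey, W. K. (2024). Efficient bias correction for cross-section and panel data. *Quantitative Economics*, *15*, 783–816.

Hurt, J. (1976). Asymptotic expansions of functions of statistics. *Aplikace matematiky*, *21*, 444–456.

Kosmidis, I., & Lunardon, N. (2024). Empirical bias-reducing adjustments to estimating functions. *Journal of the Royal Statistical Society, Series B*, *86*, 62–89.

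Nagar, A. L. (1959). The bias and moment matrix of the general k-class estimators of the parameters in simultaneous equations. *Econometrica*, *27*, 575–595.

Newey, W. K., & Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, *72*, 219–255.

Rilstone, P., Srivastava, V. K., & Ullah, A. (1996). The second-order bias and mean squared error of nonlinear estimators. *Journal of Econometrics*, *75*, 369–395.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge University Press.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*, *50*, 1–25.

Yano, S. (2026). *Invariant measures as estimators: Second-order stochastic expansions and bias reduction*. arXiv:2609.39355.

Zhang, Y., Duchi, J. C., & Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, *14*, 3321–3363.
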